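# Counting Subgraphs of Sparse Graphs with One Shuffled Message

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Yi (CCS 2025) asked whether a shuffler provably improves on local differential privacy (DP) for subgraph counting. We study this question under edge DP on sparse graphs, in the weakest form of the shuffle model, where each node sends a single message. For each fixed connected pattern $H$ other than a star, we define an exponent $\theta(H)\in[1/2,1]$ by a fractional domination problem. We give a public-coin protocol that sends one $O(\log n)$-bit message per node and has error $\tilde O(n^{\theta(H)})$ on $n$-node graphs of polylogarithmic degree. We prove a matching lower bound for all single-message protocols, provided that node labels come from a space of size at least $n^3$ and $\delta\le n^{-2\log n}$. With labels $1,\dots,n$, the same lower bound holds for the Gaussian mechanism applied to any sum of per-node statistics, whatever its dimension. The exponent is $1/2$ for cliques and 4-cycles, $3/4$ for 5- and 6-cycles, and $1$ for longer cycles, and every rational in $[1/2,1]$ occurs. In contrast, one-round local DP with $\delta=o(1/n)$ needs error $\Omega(n)$ for every connected non-star pattern, even at constant degree.

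**Keywords:** Differential privacy; Shuffle model; Subgraph counting; Lower bounds

## 1 Introduction

In distributed graph analysis, each node knows only its own neighbors, and an untrusted analyst wants to count the copies of a pattern $H$. Under local DP, the analyst sees each randomized message together with its sender. Under shuffle DP, the analyst sees only the multiset of messages.

Fang and Yi [13] designed one-round shuffle protocols that release noisy $k$-star frequencies and combine them by dot products. They improved the known error bounds for triangles, 4-cycles and 3-hop paths, and observed that the approach extends to other patterns. They left open whether the two models can be separated, pointing to the lack of strong local lower bounds for small degrees.

Sparse graphs raise a further question. At constant degree, a connected pattern has $O(n)$ copies, so error $O(n)$ is trivial. The bounds of [13] are then $\tilde O(\sqrt n)$ for 3-hop paths but $\tilde O(n)$ for triangles and 4-cycles. Which patterns can be counted from anonymous, noisy reports of neighborhoods, and how accurately? We show that one parameter of the pattern gives the answer.

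### 1.1 Our Results

Let $N[v]$ be the closed neighborhood of a vertex $v$ of $H$. Define

$$\tau(H)=\min\Big\{\sum_w x_w:\ x\ge0,\ \ \Big\{v:\sum_{w\in N[v]}x_w\ge1\Big\}\text{ is a vertex cover of }H\Big\},$$

$$\theta(H)=\tfrac12\min\{\tau(H),2\}.$$

Let $H$ be a fixed connected non-star pattern with $h$ vertices, and let $\varepsilon\le1$. Let $d$ be the degree bound, at least the maximum degree of $H$. All protocols have one round and may use public randomness. We prove four results.

1. **Upper bound.** One $O(\log n)$-bit shuffled message per node gives error $\tilde O(d^h n^{\theta(H)})$ (Corollary 4.3).
2. **Single-message lower bound.** Every single-message protocol has error $\tilde\Omega(n^{\theta(H)})$, if labels come from a space of size at least $n^3$ and $\delta\le n^{-2\log n}$. For any negligible $\delta$, the bound is $n^{\theta(H)-o(1)}$ (Theorem 5.4).
3. **Noisy aggregation is no better.** With labels $1,\dots,n$, the bound $\tilde\Omega(n^{\theta(H)})$ holds for a class of protocols with unlimited communication (Theorem 5.2). It contains the Gaussian mechanism on any sum of per-node vectors. It also contains the triangle, 4-cycle and 3-hop path randomizers of [13], with any analyzer.
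4. **Local lower bound.** Every local protocol with $\delta=o(1/n)$ has error $\Omega(n)$ (Theorem 5.5).

By the first and fourth results, one shuffled message gives a polynomial advantage over local DP whenever $\tau(H)<2$. This separation holds with labels $1,\dots,n$, and it covers every non-star pattern considered in [13].

**Table 1: Additive error for constant $d$ and $\varepsilon$, and $\delta=n^{-2\log n}$.** The single-message lower bounds assume a label space of size at least $n^3$.

| Pattern | One shuffled message (ours) | Local DP (ours) | Multi-message protocols of [13] |
|---|---|---|---|
| Triangle, 4-cycle | $\tilde\Theta(n^{1/2})$ | $\Theta(n)$ | $\tilde O(n)$, with $\tilde O(n)$ bits per node |
| 3-hop path | $\tilde\Theta(n^{1/2})$ | $\Theta(n)$ | $\tilde O(n^{1/2})$, triangles included in the count |
| Larger cliques, 4-hop path | $\tilde\Theta(n^{1/2})$ | $\Theta(n)$ | – |
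| 5-cycle, 6-cycle | $\tilde\Theta(n^{3/4})$ | $\Theta(n)$ | – |
| Longer cycles and paths | $\tilde\Theta(n)$ | $\Theta(n)$ | – |

*Limitations.* We determine the dependence on $n$, but not on $d$ or $\varepsilon$. For triangles, our error bound improves on [13] only up to about $d=n^{1/5}$. When the labels are exactly $1,\dots,n$, our shuffle lower bound covers the class in the third result, and we do not prove it for every single-message protocol.

### 1.2 Related Work

Imola et al. [16] introduced shuffle protocols for triangles and 4-cycles, and [13] improved their accuracy. Both use multiple messages per node. We know of no earlier bounds specific to single-message counting of non-star patterns.

Bitansky et al. [6] showed that multi-message shuffling can realize any central mechanism through additive randomized encodings. Together with known local lower bounds, this already separates the *multi-message* model from local DP. It also shows why a polynomial lower bound must restrict the protocol.

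For one-round local triangle counting, the known lower bounds include $\Omega(\sqrt n\,d)$ [15] and $\Omega(n^2)$ on dense graphs [12]. These give only $\Omega(\sqrt n)$ at constant degree. Chen and Peng [8] proved that the optimal error of *interactive* local protocols is $\tilde\Theta(\sqrt n\,d^{h-2})$. Thus, when $\tau(H)=1$, one shuffled message achieves the same power of $n$ as unlimited interaction.

Our protocol combines known tools: shuffled randomized response [4], color coding [2], sign sketches [10, 18], and the allocation of hash bits to attributes used in parallel joins [1, 5]. The integral version of $\tau$ is the vertex-edge domination number [19].

The closest work in technique is by Kallaugher, Kapralov and Price [17]. They showed that the fractional vertex cover number governs the size of non-private linear sketches of edges. We borrow their use of parity instances and of a generalized Hölder inequality. Our setting differs in that parties see whole neighborhoods, each edge is seen twice, and information is limited by noise instead of size. Dominating a randomizer by a fixed measure is an idea from earlier shuffle lower bounds [7, 9].

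## 2 Preliminaries

### 2.1 DP in Graphs

An *instance* $I$ is a graph on $n$ nodes with distinct labels from $[U]$. The *view* of a node is $(u,T)$, where $u$ is its label and $T$ is the set of its neighbors' labels. A protocol may depend on $n$, $d$ and $U$, but not on which labels are in use. We speak of *fixed labels* when $U=n$, and of *open labels* when $U\ge n^3$.

Each node applies a randomizer to its view and obtains one message from a countable set. In the *local* model, the transcript is the list of messages with their senders. In the *single-message shuffle* model, it is their multiset.

**Definition 2.1 (Edge DP [11, 13]).** A protocol satisfies $(\varepsilon,\delta)$-DP if, for every value of the public randomness, all instances $I,I'$ differing in one edge, and every set $\mathcal E$ of transcripts,
$$\Pr_I[\mathcal E]\le e^\varepsilon\Pr_{I'}[\mathcal E]+\delta.$$

If $I$ and $I'$ differ in $k$ edges, group privacy gives $\Pr_I[\mathcal E]\le e^{k\varepsilon}(\Pr_{I'}[\mathcal E]+k\delta)$.

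Let $C_H(I)$ be the number of copies of $H$ in $I$, not necessarily induced. A protocol has *error* $\alpha$ if, on each instance of maximum degree at most $d$, its output is within $\alpha$ of $C_H(I)$ with probability at least $2/3$.

### 2.2 The Pattern Parameter

By LP duality, every vertex cover $S$ of $H$ has weights $y_v\ge0$ with

$$\sum_{v\in S}y_v=\tau(H),\qquad \sum_{v\in S:\ w\in N[v]}y_v\le1\quad\text{for every vertex }w.\tag{1}$$

**Lemma 2.2.** For every connected $H$ with an edge, $\tau(H)\ge1$. Moreover:

- (a) $\tau=1$ for cliques, complete bipartite graphs, trees of diameter at most 4, and connected graphs on at most four vertices.
- (b) $\tau=3/2$ for the 5-cycle and the 6-cycle.
- (c) $\tau\ge2$ for cycles of length at least 7 and trees of diameter at least 5.
- (d) Every rational greater than 1 equals $\tau(H)$ for some connected $H$.

*Proof.* A cover is nonempty, so $\tau\ge1$. In each graph of (a), some $N[w]$ is a vertex cover, and we set $x_w=1$.

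If a cover contains two vertices at distance at least 3, their neighborhoods are disjoint, so it needs weight at least 2. For trees in (c), this applies to every cover because of the end edges of a 5-edge path. For cycles of length at least 8, use the edges $\{1,2\}$ and $\{5,6\}$. A cover of the 7-cycle has at least four vertices. The pairs at distance 3 themselves form a 7-cycle, so the cover contains such a pair.

For (b), up to rotation, the minimal covers are $\{1,2,4\}$ for the 5-cycle, and $\{2,4,6\}$ and $\{1,2,4,5\}$ for the 6-cycle. The last needs weight 2. For each of the first two, no vertex lies in all three neighborhoods, so $2\sum_w x_w\ge3$. Weight $1/2$ on vertices $1,3,5$ is feasible.

For (d), write the rational as $p/q$ with $p>q\ge2$. Take $p$ base vertices. For each $q$-subset $A$ of them, add a vertex $v_A$ adjacent to $A$ and to a new leaf. Weight $1/q$ on each base vertex is feasible. Conversely, every cover contains $v_A$ or its leaf, so $N[v_A]$ has weight at least 1. Each vertex lies in at most a $q/p$ fraction of these neighborhoods. Averaging gives $\sum_w x_w\ge p/q$. □

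### 2.3 Tools

**Lemma 2.3 (Shuffled Randomized Response [4, Theorem 3.1]).** Each of $n$ users holds one of $k$ symbols and replaces it by a uniform symbol with probability $\gamma$. For $\varepsilon\le1$, the resulting multiset is $(\varepsilon,\delta)$-DP with respect to one user's symbol if
$$\gamma\ge\max\Big\{\frac{14k\ln(2/\delta)}{(n-1)\varepsilon^2},\ \frac{27k}{(n-1)\varepsilon}\Big\}.$$

The cited theorem is stated with equality. Larger $\gamma$ follows by post-processing.

**Lemma 2.4 (Lieb–Ando Concavity [3]).** If $y_i>0$ and $\sum_i y_i\le1$, then $(A_1,\dots,A_k)\mapsto\bigotimes_iA_i^{y_i}$ is jointly concave, in the semidefinite order, on positive semidefinite matrices.

**Lemma 2.5 (Adapted Matrix Chernoff Bound, after [20]).** Let $A_1,\dots,A_m$ be an adapted sequence of $D\times D$ matrices with $0\preceq A_j\preceq\mathrm{Id}$. With probability at least $1-\beta$,
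$$\sum_j\mathbb E_{j-1}A_j\preceq2\sum_jA_j+2\ln(D/\beta)\,\mathrm{Id}.$$

*Proof.* Since $e^{-A_j}\preceq\mathrm{Id}-A_j/2$, we have $\log\mathbb E_{j-1}e^{-A_j}\preceq-\frac12\mathbb E_{j-1}A_j$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{M+X}\le\operatorname{tr}e^{M+\log\mathbb Ee^X}$ for fixed symmetric $M$ and random symmetric $X$ [20]. So $\operatorname{tr}\exp\sum_{i\le j}(\frac12\mathbb E_{i-1}A_i-A_i)$ is a supermartingale starting at $D$. Apply Markov's inequality. □

### 2.4 Notation

From now on, $H$ is a fixed connected graph that is not a star. It has $h$ vertices and edge set $E$. We write $v,w$ for *vertices* of $H$ and $u$ for *nodes* of the instance. We assume that $\varepsilon\le1$, that $d$ is at least the maximum degree of $H$, and that $n$ is sufficiently large. Constants may depend on $H$. A tilde hides factors polynomial in $\log n$ and, in upper bounds, in $\log(1/\delta)$ and $1/\varepsilon$.

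## 3 Main Building Blocks

This section develops the tools for the lower bounds. We first define a class of protocols with additive noise. We then prove an inequality for products of weak signals, and show that noise and a random background graph make each star such a signal.

### 3.1 Masked Protocols

Let $r=3h(2h+|E|)$. Sums below are taken either in a Euclidean space or among finite multisets.

**Definition 3.1.** In a *$K$-masked protocol* on $[n]$, each node with view $(u,T)$ independently draws a *report* $\ell$ and a *summand* $X$ from a joint law $J_{u,T}$. An isolated node has $X=0$, and its report $\ell^0$ has a law $\lambda_u$. The analyst sees all reports with their senders, and the sum
$$\sum_uX_u+Z_1+\dots+Z_r,$$
where the *noise shares* $Z_i$ are i.i.d. and independent of everything else. Whenever $|T|<h$, the law of $(\ell,X+Z_1)$ must have a density with second moment at most $K$ with respect to the law of $(\ell^0,Z_1)$.

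With public randomness, we require this for each of its values.

**Example 3.1.** Let $\Phi(I)$ be any sum of vectors, one computed from each node's view, with $\ell_2$ edge sensitivity at most 1. Suppose the analyst sees $\Phi(I)+\mathcal N(0,\sigma^2\mathrm{Id})$. Subtracting a constant, assume $\Phi$ vanishes on the empty graph. Give the view $(u,T)$ the summand
$$X=\Phi(\text{star with center }u\text{ and leaves }T)-\tfrac12\sum_{u'\in T}\Phi(\text{edge }uu').$$
When these are added over all nodes, the terms coming from single-neighbor views cancel, leaving $\Phi(I)$. Also $\|X\|\le3|T|/2$. Splitting the Gaussian into $r$ shares gives $K=\exp(9h^2r/4\sigma^2)$. This is $O(1)$ when $\sigma=\Omega(1)$.

**Example 3.2.** In the triangle, 4-cycle and 3-hop path protocols of [13], the noisy degrees and adjacency bits are reports with bounded likelihood ratios. The other messages amount to counters with independent additive noise built from negative binomial variables. An isolated node increments no counter, and a node of degree less than $h$ increments $O(1)$ of them. In one share, each such counter has an independent noise term $\mathrm{NB}(1/r,1-e^{-\varepsilon_1})$ with $\varepsilon_1=O(1)$. Shifting this term by $+1$ has likelihood ratio at most $re^{\varepsilon_1}$. So these protocols are $O(1)$-masked.

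**Lemma 3.2.** Let $Z$ be a sum of $3h$ shares. Let $(\ell_i,X_i)$, for $i\le k\le3h$, be independent draws for views with fewer than $h$ neighbors. Then $(\ell_1,\dots,\ell_k,Z+\sum_iX_i)$ has a density with second moment at most $K^{3h}$ with respect to $(\ell^0_1,\dots,\ell^0_k,Z)$. The same holds if some reports are omitted.

*Proof.* Pair each $X_i$ with its own share. Second moments multiply over independent pairs. Adding or omitting coordinates replaces a density by a conditional expectation, which cannot increase its second moment. □

### 3.2 Products of Spread Families

Let $g=(g_v)_{v\in V(H)}$ have independent coordinates, each with finite range. A family of vectors $\rho(g)$ in a Hilbert space is *$(\Lambda,\gamma)$-spread* if
$$\|\rho(g)\|^2\le\Lambda\ \text{ for all }g,\qquad \mathbb E_g\langle\phi,\rho(g)\rangle^2\le\gamma\Lambda\|\phi\|^2\ \text{ for all }\phi.$$

The next proof follows Finner's induction [14], with Lemma 2.4 in place of Hölder's inequality.

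**Lemma 3.3.** Let $\rho_1,\dots,\rho_k$ be $(\Lambda,\gamma)$-spread, where $\rho_i$ depends only on the coordinates in a nonempty set $N_i$. Let $y_i\ge0$ satisfy $\sum_{i:\,w\in N_i}y_i\le1$ for all $w$. Then for every vector $\Phi$ in the tensor product,
$$\mathbb E_g\Big\langle\Phi,\bigotimes_i\rho_i(g)\Big\rangle^2\le\Lambda^k\gamma^{\sum_iy_i}\|\Phi\|^2.$$

*Proof.* Work in the finite-dimensional span of each family, and let $A_i=\rho_i\rho_i^\top/\Lambda$. Then $0\preceq A_i\preceq\mathrm{Id}$ and $\mathbb EA_i\preceq\gamma\,\mathrm{Id}$. Since $y_i\le1$, we have $A_i\preceq A_i^{y_i}$, where $A_i^0=\mathrm{Id}$.

Average $\bigotimes_iA_i^{y_i}$ over one coordinate. The exponents of the factors that depend on it sum to at most 1. By Lemma 2.4 and Jensen's inequality, moving the average inside these powers can only increase the matrix. Doing this for each coordinate in turn gives
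$$\mathbb E\bigotimes_iA_i\ \preceq\ \bigotimes_i(\mathbb EA_i)^{y_i}\ \preceq\ \gamma^{\sum_iy_i}\,\mathrm{Id}.\qquad\square$$

### 3.3 Pools and Crowds

Fix a $K$-masked protocol and a set $V\subseteq[n]$ of at least $n/2$ nodes. A *tuple* is a list of distinct nodes indexed by $V(H)$. It *carries* $F\subseteq E$ if its nodes are joined according to $F$ and have no other edges.

**The layout.** Create one *crowd* for each vertex and each edge of $H$. A crowd consists of $m=\lfloor n/(4h(h+|E|))\rfloor$ tuples. All tuples are drawn one after another, uniformly from the unused nodes of $V$. Split the remaining nodes at random into $h$ *pools* $P_v$ of nearly equal size, so that $|P_v|\ge n/(5h)$. Let $g$ be uniform on $\prod_vP_v$.

Each crowd tuple independently carries a uniformly random *proper* subset of $E$. Pool nodes are isolated.

A *block* is a pool or a crowd, together with $3h$ noise shares of its own. Its *output* consists of its nodes' reports and the total of its summands and shares. Given the layout, the outputs are independent. We call their laws the *base laws*.

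**Perturbations.** For a vertex $v$ and a set $T$ of its neighbors in $H$, write $J_{v,T}$ and $\lambda_v$ for the laws belonging to the corresponding nodes of $g$. Let $\alpha_{v,T}$ be the law of the summand under $J_{v,T}$, and let $\alpha_{vw}=\alpha_{v,\{w\}}$. We write convolution as multiplication, so $1$ is the point mass at zero. For $T\ne\emptyset$, the total summand of a star has law
$$\alpha^*_{v,T}=\alpha_{v,T}\prod_{w\in T}\alpha_{wv}.$$

Let $M$ denote a product of laws of the form $\alpha_{v',T'}$. We use two kinds of signed measures.

- A *pool perturbation* is $(J_{v,T}-\lambda_v\otimes\alpha_{v,T})M$, where $M$ has fewer than $3h$ factors. It acts on $P_v$ by replacing the law $\lambda_v\otimes1$ of node $g_v$.
- A *crowd perturbation* is $(\alpha^*_{v,T}-1)M$, where $\alpha^*_{v,T}M$ has at most $3h$ factors. It acts on a crowd by convolution with that crowd's total.

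Each turns the base law of a block into a signed measure that depends on $g$.

**Lemma 3.4.** Let $\Lambda=4K^{3h}$. There is $\gamma=O(\log n/n)$ for which the following holds with probability $1-O(n^{-2})$ over the layout. For every perturbation, the resulting signed measure has a density $\rho(g)$ with respect to the base law, and $\rho$ is $(\Lambda,\gamma)$-spread.

In addition, for every layout, a perturbation of pool $P_v$ satisfies $\|\rho(g)\|^2\le\Lambda$, and $\rho(g)\perp\rho(g')$ whenever $g_v\ne g'_v$.

*Proof.* There are $O(1)$ choices of perturbation and block, so it suffices to treat one. Let $Z$ be the sum of the block's shares.

*Pools.* By Lemma 3.2, $\rho(g)$ is a difference of two densities, each of norm at most $K^{3h/2}$. It is a function of $Z$ and the report of $g_v$. The two measures give the total the same law, so $\mathbb E[\rho(g)\mid Z]=0$.

Under the base law, the reports are independent of each other and of $Z$. Hence the vectors $\rho(g)$ with different values of $g_v$ lie in orthogonal subspaces. Projecting $\phi$ onto these subspaces gives $\mathbb E_g\langle\phi,\rho(g)\rangle^2\le\Lambda\|\phi\|^2/|P_v|$.

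*Crowds.* For any tuple $g$ in $[n]$, convolve the perturbation with the law of $Z$. Let $\xi(g)$ be the density of the result with respect to the law of $Z$. It does not depend on the layout, and $\|\xi(g)\|^2\le\Lambda$ by Lemma 3.2.

Let $\phi$ be a bounded function of the block's output. Let $\bar\phi(z)$ be its average over the crowd's subgraphs, reports and summands when $Z$ is set to $z$. The integral of $\phi$ against the perturbed measure is $\langle\bar\phi,\xi(g)\rangle$, and $\|\bar\phi\|\le\|\phi\|$. So $\rho(g)$ exists, $\|\rho(g)\|^2\le\Lambda$, and
$$\langle\phi,\rho(g)\rangle=\langle\bar\phi,\xi(g)\rangle.$$

We first bound this quantity on the crowd's own tuples $g^1,\dots,g^m$. Let $\phi_j(\ell,z)$ be the average of $\phi$ over the other tuples, when tuple $j$ has reports $\ell$ and its summands plus $Z$ equal $z$. With $(\ell_j,X_j)$ the reports and total summand of tuple $j$, put
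$$s_j=\mathbb E\big(\phi_j(\ell_j,Z+X_j)-\bar\phi(Z)\big)^2.$$
The tuples and $Z$ are independent, so these differences are projections of $\phi$ onto orthogonal subspaces. Thus $\sum_js_j\le\|\phi\|^2$.

Let $(\ell,X)$ be the reports and total summand of $g^j$ when it carries the star $(v,T)$. Let $\ell^0$ be its reports when it carries $\emptyset$. Define
$$\Psi(\ell,z)=\phi_j(\ell,z)-\bar\phi(z),\qquad\psi(z)=\mathbb E\,\phi_j(\ell,z+X)-\bar\phi(z).$$
Since $H$ is not a star, both the star and $\emptyset$ are proper subsets of $E$. Each is carried with probability at least $2^{-|E|}$. Conditioning on these two cases, and using Jensen's inequality for $\psi$, gives
$$\mathbb E\Psi(\ell^0,Z)^2\le2^{|E|}s_j,\qquad\mathbb E\psi(Z)^2\le2^{|E|}s_j.$$
For an independent $Y$ with law $M$, evaluated at $g^j$,
$$\langle\bar\phi,\xi(g^j)\rangle=\mathbb E\bar\phi(Z+X+Y)-\mathbb E\bar\phi(Z+Y)=\mathbb E\psi(Z+Y)-\mathbb E\Psi(\ell,Z+X+Y).$$
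By Lemma 3.2 and Cauchy–Schwarz, each of the last two terms has square at most $K^{3h}2^{|E|}s_j$. Therefore
$$\sum_j\langle\bar\phi,\xi(g^j)\rangle^2\le2^{|E|}\Lambda\|\phi\|^2.\tag{2}$$

We now pass from the crowd's tuples to the pools. Apply Lemma 2.5 to $A_j=\xi(g^j)\xi(g^j)^\top/\Lambda$, with $D\le n^h$ and $\beta=n^{-2}$. Every tuple of $\prod_vP_v$ was available at every draw, with probability at least $n^{-h}$. So, for every outcome of the layout,
$$\mathbb E_{j-1}A_j\succeq(5h)^{-h}\,\mathbb E_g\,\xi(g)\xi(g)^\top/\Lambda.$$
With probability $1-n^{-2}$, simultaneously for all $\phi$,
$$m(5h)^{-h}\,\mathbb E_g\langle\bar\phi,\xi(g)\rangle^2\le2\sum_j\langle\bar\phi,\xi(g^j)\rangle^2+2(h+2)\Lambda\ln n\,\|\phi\|^2.$$
Together with (2) and $m=\Omega(n)$, this proves the claim for bounded $\phi$, and hence for all $\phi$. □

## 4 Subgraph Counting with One Message

Fix optimal weights $x$ in the definition of $\tau=\tau(H)$, and let $S$ be the associated vertex cover. The stars centered at $S$ together form $H$. A node reports a short hash of one such star, and the analyzer joins the hashes. The weights decide how many hash bits describe each vertex.

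### 4.1 Mechanism

Let $b$ be the largest integer with
$$|S|2^{b+1}+1\le\frac{\varepsilon^2(n-1)}{112\ln(6/\delta)}.$$
We assume that $n$ is large enough for $b\ge0$.

Give each vertex $w$ its own $\lceil x_wb\rceil$ bit positions, and write $o(i)$ for the owner of position $i$. For each $v\in S$, choose a set $\mathcal B_v$ of exactly $b$ positions owned by vertices of $N[v]$. Their union $\mathcal B$ has at most $\tau b+h$ positions.

The public randomness consists of the following independent random functions on labels:

- a coloring $\chi$ with values in $V(H)$;
- a bit $\eta_i$ for each $i\in\mathcal B$;
- a sign $\zeta_{w,\{v,v'\}}$ for each pair of distinct $v,v'\in S$ and each $w\in N[v]\cap N[v']$.

A message is either $\bot$ or a triple consisting of a *role* $v\in S$, a *cell* in $\{0,1\}^{\mathcal B_v}$, and a *sign*.

**Algorithm 1: The Local Randomizer $\mathcal R_H$ at node $u$**

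1. Set $v=\chi(u)$, $u_v=u$ and $y=\bot$. Truncate the neighbor list, or pad it with empty slots, to length $d$.
2. If $v\in S$, then for each neighbor $w$ of $v$ in $H$, let $u_w$ be the content of an independent uniform slot.
3. If $v\in S$ and each $u_w$ is a label of color $w$, set
$$y=\Big(v,\ \big(\eta_i(u_{o(i)})\big)_{i\in\mathcal B_v},\ \prod_{v'\in S\setminus\{v\}}\ \prod_{w\in N[v]\cap N[v']}\zeta_{w,\{v,v'\}}(u_w)\Big).$$
4. With probability $1/2$, send $y$. Otherwise, send a uniformly random message.

Let $A_v(c)$ be the sum of the signs of the messages with role $v$ and cell $c$. The analyzer computes
$$\Gamma=\sum_{z\in\{0,1\}^{\mathcal B}}\ \prod_{v\in S}A_v(z|_{\mathcal B_v}),\qquad\tilde C_H(I)=\frac{\Gamma}{p\,|\mathrm{Aut}(H)|},$$
where $p=h^{-h}\prod_{v\in S}(2d^{\deg_H(v)})^{-1}$. Messages have $O(\log n)$ bits, and the analyzer uses $O(n^\tau)$ arithmetic operations.

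### 4.2 Analysis

**Theorem 4.1.** For any label space, shuffling the outputs of $\mathcal R_H$ satisfies $(\varepsilon,\delta)$-DP on all graphs.

*Proof.* Fix the public functions and the chosen slots. An edge affects $y$ only at its two endpoints. By the choice of $b$, Lemma 2.3 gives $(\varepsilon/2,\delta/3)$-DP for each endpoint. The claim follows since $1+e^{\varepsilon/2}\le3$. □

**Theorem 4.2.** If $I$ has maximum degree at most $d$, then
$$\mathbb E[\tilde C_H(I)]=C_H(I),\qquad\mathrm{Var}[\tilde C_H(I)]=O\Big(d^{O(1)}\,n^\tau\,\big(\varepsilon^{-2}\ln(6/\delta)\big)^h\Big).$$

*Proof.* Ignore the messages $\bot$. Call a message *blank* if it was drawn uniformly in Step 4, and *genuine* otherwise. A genuine message *names* the labels $u_w$ used to form it.

A *selection* consists of one message of each role. Then $\Gamma$ is the sum, over selections whose cells agree on shared positions, of the product of their signs. A selection is *consistent* if all its messages are genuine and name the same label for each shared vertex. Let $W$ be the number of consistent selections.

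A consistent selection defines a map from $V(H)$ to the nodes. The map is injective because it respects colors, and it preserves edges because $S$ is a cover. Each embedding of $H$ arises with probability $p$, so $\mathbb EW=p\,|\mathrm{Aut}(H)|\,C_H(I)$. Embeddings on disjoint nodes arise independently, so $\mathrm{Var}[W]=O(nd^{2h-2})$.

Now condition on the coloring, the slots, the coins in Step 4, and the role (or $\bot$) of each uniform message. This fixes $W$, and leaves the cells independent of the signs. A consistent selection always agrees and has sign 1. Any other selection has expected sign 0. So the conditional mean of $\Gamma$ is $W$.

For the conditional variance, consider a pair of selections $(\pi,\pi')$. The product of their signs has expectation 0 or 1. If it is 1, we say that the pair *survives*. This happens exactly when each blank in the pair belongs to both selections, and each sign function is evaluated at each label an even number of times. Link two messages of the pair if they name a common label, and call the connected components *clusters*.

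Suppose a surviving pair has a cluster with no message of $\pi$. Take a message in this cluster, say of role $v$. It must be genuine. For $w\in N[v]\cap N[v']$, its evaluation of $\zeta_{w,\{v,v'\}}$ must be matched within the cluster. The only candidate is the role-$v'$ message of $\pi'$. So that message is genuine, lies in the cluster, and names the same label for $w$.

Since $H$ is connected and $S$ is a cover, the intersection graph of the sets $N[v]$, $v\in S$, is connected. Repeating the argument shows that $\pi'$ is consistent. Its sign is then 1, so $\pi$ is consistent too.

Pairs of consistent selections contribute exactly $W^2$ to the conditional second moment. In every other surviving pair, each cluster contains a message of $\pi$, so there are $\kappa\le|S|$ clusters. A label is named by at most $d+1$ messages. Hence there are $O(n^\kappa d^{2|S|})$ pairs with $\kappa$ clusters.

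Pick one message of $\pi$ from each cluster. Their cells are independent and uniform, so they agree with probability at most $2^{|\mathcal B|-\kappa b}$. The conditional variance is therefore
$$O\big(d^{2|S|}\,2^{|\mathcal B|}\,(n/2^b)^{|S|}\big).$$
Finally, $2^{|\mathcal B|}\le2^hn^\tau$ and $n/2^b=O(\varepsilon^{-2}\ln(6/\delta))$. Add $\mathrm{Var}[W]$, use $\tau\ge1$, and rescale. □

### 4.3 Improvement of the Degree Dependence

**Corollary 4.3.** For any label space, there is a public-coin single-message $(\varepsilon,\delta)$-DP protocol with $O(\log n)$-bit messages and error $\tilde O(d^hn^{\theta(H)})$.

*Proof.* If $\tau\ge2$, output 0, which has error at most $nd^{h-1}$. Otherwise, publicly keep each label with probability $1/d$, and delete all edges at the other nodes. With probability $1-o(1)$, the remaining graph has maximum degree $O(\log n)$. Run the protocol with that degree bound and multiply by $d^h$.

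There are $O(nd^{2h-i-1})$ pairs of copies sharing $i\ge1$ nodes. After rescaling, each has covariance at most $d^i$, so sampling adds variance $O(nd^{2h-1})$. The error bound follows from Theorem 4.2 and Chebyshev's inequality. An edge still affects only two views, so privacy is unchanged. □

## 5 Lower Bounds

For $t\le n/(2h)$, define two distributions $\mathcal D_0$ and $\mathcal D_1$ on graphs on $[n]$. Choose $t$ disjoint *planted* tuples uniformly at random, and place the crowds of Section 3.3 on the other nodes. Each planted tuple independently carries a uniform $F\subseteq E$, subject to $|E\setminus F|$ being odd in $\mathcal D_0$ and even in $\mathcal D_1$. All remaining nodes are isolated.

These graphs have maximum degree at most that of $H$. Under $\mathcal D_0$, there is no copy of $H$. Under $\mathcal D_1$, each planted tuple is a copy with probability $2^{1-|E|}$. Once $t$ exceeds a constant, there are more than $2^{-|E|}t$ copies with probability at least $0.99$. A protocol with error $2^{-|E|-1}t$ then distinguishes the distributions with advantage at least $0.32$.

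Thus, to prove error $\Omega(t)$, it suffices to bound the total variation distance between the transcripts by $0.3$.

### 5.1 Masked Protocols

**Lemma 5.1.** There is a constant $c=c(H)\ge1$ with the following property. In the setting of Section 3.3, let $f$ be a $[0,1]$-valued function of the reports of $V$ and of the total of its summands and all shares. Let $\mathbb E_F$ denote expectation, including over the layout, when $g$ carries $F$. Then
$$\Big|\sum_{F\subseteq E}(-1)^{|E\setminus F|}\,\mathbb E_Ff\Big|\le(K\log n)^c\,n^{-\theta(H)}.$$

*Proof.* Layouts that fail Lemma 3.4 contribute $O(n^{-2})$. Fix any other layout. Let $F(v)$ be the set of neighbors of $v$ in $F$. In the alternating sum, the nodes of $g$ contribute the signed measure
$$\Delta=\sum_F(-1)^{|E\setminus F|}\prod_vJ_{v,F(v)}.$$

Write $J_{v,T}=\lambda_v\otimes\prod_{w\in T}\alpha_{vw}+D_{v,T}$, and note that $D_{v,\emptyset}=0$. Expand the product. Let $S$ be the set of vertices at which $D$ is chosen, and let $F_1$ be the edges of $F$ that meet $S$. Summing over the other edges gives

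$$\Delta=\sum_{S,F_1}\pm\prod_{v\notin S}\lambda_v\cdot\prod_{v\in S}\Big(D_{v,F_1(v)}\prod_{w\in F_1(v)\setminus S}\alpha_{wv}\Big)\cdot\prod_{vw\in E(H-S)}(\alpha_{vw}\alpha_{wv}-1).\tag{3}$$

Each factor in the last product is a crowd perturbation, because $\alpha_{vw}\alpha_{wv}=\alpha^*_{v,\{w\}}$. For $T=\{w_1,\dots,w_k\}\neq\emptyset$, we have
$$D_{v,T}=(J_{v,T}-\lambda_v\otimes\alpha_{v,T})+\lambda_v\otimes\Big(\alpha_{v,T}-\prod_{w\in T}\alpha_{vw}\Big),$$
and, by telescoping,
$$\alpha_{v,T}-\prod_{w\in T}\alpha_{vw}=(\alpha^*_{v,T}-1)\prod_{w\in T}\alpha_{vw}-\sum_{i=1}^k(\alpha^*_{v,\{w_i\}}-1)\,\alpha_{v,T}\prod_{i'<i}\alpha^*_{v,\{w_{i'}\}}.$$

So the factor of $v\in S$ in (3) is a signed sum of one pool perturbation and $O(1)$ crowd perturbations, the latter accompanied by $\lambda_v$. Each involves at most $3k+1\le3h$ laws and depends only on the coordinates of $g$ in $N[v]$.

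Expanding once more writes $\Delta$ as a signed sum of $O(1)$ terms. Each term has one perturbation for every $v\in S$ and one for every edge of $H-S$. Apply each crowd perturbation to the crowd indexed by its vertex or edge. This is valid because $f$ sees the totals of the blocks only through their sum. A factor $\lambda_v$ leaves pool $P_v$ with its base law.

The perturbations now act on distinct independent blocks. The term therefore contributes
$$\pm\,\mathbb E_g\Big\langle\Phi,\bigotimes_i\rho_i(g)\Big\rangle,$$
where $\Phi$ is $f$ averaged over the unperturbed blocks. This $\Phi$ does not depend on $g$, and $\|\Phi\|\le1$.

Add to $S$ one endpoint of each edge of $H-S$. The result is a vertex cover $S'$. Each $v\in S'$ can be assigned a different perturbation that depends only on $N[v]$: its own if $v\in S$, and otherwise that of an edge for which it was added. Give these perturbations the weights (1), and give the others weight 0. By Lemmas 3.3 and 3.4, the term has absolute value at most $\Lambda^{(h+|E|)/2}\gamma^{\tau/2}$. Summing the terms proves the lemma. □

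**Theorem 5.2.** For a $K$-masked protocol, the transcripts under $\mathcal D_0$ and $\mathcal D_1$ have total variation distance at most $t(K\log n)^cn^{-\theta(H)}$. If $K\le n^{1/(4c)}$, the protocol has error
$$\Omega\big(n^{\theta(H)}/(K\log n)^c\big).$$

*Proof.* Fix the public randomness, and change the parity of one planted tuple at a time. In each step, condition on the other planted tuples and on their reports and summands. At least $n/2$ nodes remain. By symmetry, the current tuple and the crowds are distributed as in Section 3.3.

The probability of any event changes by $2^{1-|E|}$ times an alternating sum as in Lemma 5.1. Adding over the $t$ steps gives the first claim. For the second, take $t=\lfloor n^{\theta(H)}/(20h(K\log n)^c)\rfloor$, which makes the distance at most $0.05$. □

### 5.2 Single-Message Protocols

We now reduce an arbitrary single-message protocol with open labels to a masked protocol. A message may identify its sender or hide among the messages of other nodes. It might also imitate a neighbor's message, and we must show that this is rare.

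Fix the public randomness. Let $R_{u,T}$ be the law of the message for view $(u,T)$, and put
$$a_u=R_{u,\emptyset},\qquad\mu=\frac nU\sum_{u\in[U]}a_u.$$
For an integer $j$ with $2h\le j\le\log n$, define
$$K_0=403e^{2h}j^2n^{4h/j},\qquad B_{u,T}=\{y:R_{u,T}(y)>K_0(a_u(y)+\mu(y))\}.$$

**Lemma 5.3.** Suppose $U\ge n^3$ and the protocol satisfies $(\varepsilon,\delta)$-DP with $\delta\le n^{-2j}$. For every $T$ with $|T|<h$, the average of $R_{u,T}(B_{u,T})$ over $u\notin T$ is at most $1/(50n)$.

*Proof.* The set $B_{u,\emptyset}$ is empty, so assume $T\ne\emptyset$. Let $q_0=1/(100n)$, and suppose the claim fails. Then the set $\Omega$ of labels $u\notin T$ with $R_{u,T}(B_{u,T})\ge q_0$ has size at least $q_0(U-h)$.

Choose distinct centers $u_1,\dots,u_j$ uniformly from $\Omega$. Complete $T$ and the centers to a set $V$ of $n$ labels, uniformly at random. Write $B_i=B_{u_i,T}$ and $q_i=R_{u_i,T}(B_i)$. By definition,
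$$a_{u_i}(B_i)+\mu(B_i)\le q_i/K_0.$$

Given $u_i$, another center $u$ satisfies
$$\mathbb E\,a_u(B_i)\le\frac{U\mu(B_i)}{n(|\Omega|-1)}\le400\,\mu(B_i).$$
The added labels together contribute at most $2\mu(B_i)$ in expectation. So some choice of centers and labels satisfies
$$\sum_{i=1}^j\ \sum_{u\in V\setminus T}\frac{a_u(B_i)}{q_i}\le\frac{403j^2}{K_0}=e^{-2h}n^{-4h/j}=:\kappa.\tag{4}$$

Let $I$ be the graph on $V$ that joins every center to every node of $T$. Let $I_0$ be the empty graph on $V$. Let $\mathcal E$ be the event that the transcript has $j$ separate messages, with the $i$-th in $B_i$. Then $\Pr_I[\mathcal E]\ge\prod_iq_i\ge q_0^j$.

Under $I_0$, take a union bound over the distinct senders of these messages. Fewer than $h\le j/2$ of them lie in $T$. For those we use $a_u(B_i)/q_i\le1/q_0$, and for the others we use (4). This gives
$$\Pr_{I_0}[\mathcal E]\le\big((j+1)h/q_0\big)^h\,\kappa^{j/2}\prod_iq_i.$$

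The graphs differ in at most $jh$ edges. Applying group privacy and dividing by $\prod_iq_i$ yields
$$1\le\Big(\frac{100(j+1)h}{n}\Big)^h+jh\Big(\frac{100e^h}{n}\Big)^j,$$
which is false for large $n$. □

**Theorem 5.4.** There are constants $j_0$ and $c'$, depending only on $H$, for which the following holds. Let $U\ge n^3$, let $j$ be an integer with $j_0\le j\le\log n$, and let $\delta\le n^{-2j}$. Every public-coin single-message $(\varepsilon,\delta)$-DP protocol has error
$$\Omega\big(n^{\theta(H)-c'/j}/\log^{c'}n\big).$$

*Proof.* Let $n'=\lfloor n/2\rfloor$. Fix the public randomness and an injection $\iota:[n']\to[U]$, and identify nodes with their images. Define a masked protocol on $[n']$ whose summands are multisets of messages.

- Each noise share is a Poisson process with intensity $\nu=\mu/(4r)$.
- An isolated node reports a new symbol $\mathsf{nil}$ with probability $1/2$, and otherwise reports a draw from $a_u$.
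- Any other node draws $y\sim R_{u,T}$. If $y\in B_{u,T}$, it *fails* and outputs $(\mathsf{nil},\emptyset)$. Otherwise, it outputs $(y,\emptyset)$ with probability $a_u(y)/(a_u(y)+\mu(y))$, and $(\mathsf{nil},\{y\})$ with the remaining probability.

We check Definition 3.1. The output $(y,\emptyset)$ has probability at most $K_0a_u(y)$. So on reports other than $\mathsf{nil}$, the density is at most $2K_0$ and contributes at most $2K_0$ to the second moment.

Write the probability of $(\mathsf{nil},\{y\})$ as $\psi(y)\nu(y)$, so that $\psi\le4rK_0$. Let $q$ be the failure probability. On the report $\mathsf{nil}$, the Poisson probabilities show that the density is $2(q+\sum_{y\in Z_1}\psi(y))$. Its contribution is
$$2\Big(\big(q+\textstyle\int\psi\,d\nu\big)^2+\int\psi^2\,d\nu\Big)\le2+8rK_0.$$
The protocol is thus $K$-masked with $K=12rK_0$.

Now choose $\iota$ uniformly, and draw the graph from $\mathcal D_0$ or $\mathcal D_1$ on $[n']$. From the masked transcript, collect the noisy sum and all reports other than $\mathsf{nil}$. Pad this multiset to $n$ messages with independent draws from $\mu/n$.

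A draw from $\mu/n$ is the message of an isolated node with a uniform label. The result can therefore be coupled with a real transcript on a modified graph. In that graph, the isolated nodes that reported $\mathsf{nil}$ are removed, and isolated nodes with uniform labels bring the size to $n$. The number of copies of $H$ and the maximum degree are unchanged. The graph's distribution does not depend on the public randomness.

The coupling can break in three ways:

- Some node fails. By Lemma 5.3 and the uniform choice of $\iota$, this has probability at most $n'/(50n)\le0.01$.
- The noise has more than $n/2$ points. Its size is Poisson with mean $n/4$, so this has probability $o(1)$.
- Two labels coincide. This has probability at most $n^2/U=o(1)$.

For $j_0$ large enough, $K\le(n')^{1/(4c)}$. Choose $t$ as in Theorem 5.2, with $n'$ in place of $n$. The real transcripts in the two cases are then within distance $0.05+0.02+o(1)$. The error is $\Omega(t)$, and substituting $K=O(j^2n^{4h/j})$ completes the proof. □

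### 5.3 Local Protocols

**Theorem 5.5.** There is $c_0=c_0(H)>0$ such that, for any label space, every one-round public-coin local $(\varepsilon,\delta)$-DP protocol with $\delta\le c_0/n$ has error $\Omega(n)$.

*Proof.* Use the labels $[n]$, and fix the public randomness. For $|T|<h$, group privacy between a star and the empty graph shows that $(R_{u,T}-e^ha_u)_+$ has mass at most $he^h\delta$. Replace this excess by a multiple of $a_u$ of the same mass. For small $c_0$, the transcripts under $\mathcal D_0$ and $\mathcal D_1$ each change by at most $0.01$. The new protocol is $(e^h+1)$-masked, with all summands and shares equal to zero.

Every $\alpha$ now equals 1. A term of (3) vanishes unless $S$ is a vertex cover, and then all its perturbations are pool perturbations. Since $H$ is not a star, $|S|\ge2$. For every layout, the last statement of Lemma 3.4 gives
$$\Big\|\mathbb E_g\bigotimes_{v\in S}\rho_v(g)\Big\|^2=\mathbb E_{g,g'}\prod_{v\in S}\langle\rho_v(g),\rho_v(g')\rangle\le\Big(\frac{5h\Lambda}{n}\Big)^{|S|}=O(n^{-2}).$$
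Each step in the proof of Theorem 5.2 thus costs $O(1/n)$, and we may take $t=\Omega(n)$. □

### 5.4 Summary

Taking $j=\lfloor\log n\rfloor$ in Theorem 5.4 and combining it with Corollary 4.3 gives the characterization.

**Corollary 5.6.** Let $H$ be a fixed connected non-star pattern, and let $\varepsilon\le1$ be a constant. Let $d$ be at least the maximum degree of $H$ and at most polylogarithmic in $n$. Suppose $\delta\le n^{-2\log n}$ and $\log(1/\delta)$ is polylogarithmic in $n$. With open labels, the optimal error of public-coin single-message shuffle protocols for $C_H$ is
$$\tilde\Theta\big(n^{\min\{\tau(H),\,2\}/2}\big).$$

If instead $d$ and $\log(1/\delta)$ are $n^{o(1)}$ and $\delta=n^{-\omega(1)}$, letting $j$ grow slowly gives optimal error $n^{\theta(H)\pm o(1)}$.

## 6 Future Work

The proof of Theorem 5.4 uses open labels to turn isolated nodes into Poisson noise. We do not know whether a single-message protocol can beat $n^{\theta(H)}$ by exploiting an exact list of participants. It also remains to find the optimal dependence on $d$, and to determine how the exponent changes when each node sends two messages, or any fixed number.
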